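# The Number of Examples Needed to Measure Approximate Functional Dependencies: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a set of functional dependencies in a relation of $n$ tuples is the least fraction of tuples whose removal makes all the dependencies hold. This paper determines, for every fixed set of dependencies, how many random example tuples are needed to estimate the error within a small additive constant. The answer is always $O(1)$, $\Theta(n/\ln n)$ or $\Theta(n)$. It is sublinear exactly for the sets on the polynomial-time side of the Livshits–Kimelfeld–Roy dichotomy for optimal repairs, although no complexity assumption is used. For any $k$ dependencies, $O(n/\ln n)$ examples determine the error within a factor $2-2^{1-k}$ and a small additive constant. For some sets of $k\ge2$ dependencies, every better factor requires $\Omega(n)$ examples. The upper bounds come from a general theorem: a constant number of adaptive conditional sampling queries can always be replaced by $O(n/\ln n)$ ordinary examples.

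## 1 Introduction

Dependencies found in real data seldom hold without exception. A postal code determines a city, apart from some mistyped records. Discovery systems therefore look for dependencies whose error is below a threshold [12, 16]. When a relation is very large, or when only a sample of it is available, one would like to measure this error from a vanishing fraction of the tuples.

Akutsu and Takasu [1] defined the error of a set of dependencies by tuple removal. They showed that, for a fixed number of attributes, the dependencies that hold exactly in $O(\sqrt n)$ random examples probably have a small joint error. Their method discards a dependency at the first violation, so it may also discard one that is almost true. They closed by asking for more robust methods, which retain dependencies with a small error. Such a method has to distinguish a small error from a large one.

This paper determines when that is possible with a sublinear sample. We divide all sets of functional dependencies into three explicit types, and show that estimating the error takes $O(1)$, $\Theta(n/\ln n)$ and $\Theta(n)$ examples, respectively (Theorem 4). For instance, $\{A\to B,\ B\to A,\ AC\to D\}$ is of the second type, and $\{A\to B,\ B\to C\}$ is of the third. We also determine the best approximation factor that a sublinear sample can guarantee for all sets of $k$ dependencies (Theorem 5). The results hold under both the uniform distribution and an arbitrary one.

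The upper bounds have two steps. First we give a linear relaxation of the error, and estimate its value with a constant number of queries of the form "return a random tuple that agrees with this tuple on these attributes". A sublinear sample may contain no further tuple with which to answer such a query. The second step shows that signed weights compensate for the missing answers, for every adaptive algorithm (Theorem 1).

Several lines of earlier work are related. Kivinen and Mannila [15] also studied tests that reject at the first violation, and named the error of one dependency $g_3$. Cormode et al. [7] estimated it in small space by passes over the whole relation. Livshits, Kimelfeld and Roy [18] classified the time needed to compute the joint error. Miao et al. [19] gave the factor $2-2^{1-k}$ in polynomial time, and a sublinear estimator with factor 2 that uses oracle access to the relation. Bounds of order $n/\ln n$ are known for the number of distinct elements and for $L_1$ distance [24, 25, 26], which correspond to special cases of one dependency. Those quantities are sums over disjoint groups of tuples. The joint error is the optimum of a problem in which overlapping groups interact, and we know of no earlier classification of its sample complexity.

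We use ideas from several sources. Conditional queries come from [3, 5, 6], local solution of linear programs from [17, 21], and signed weights for unseen data from [11, 20, 26]. Queries to positions of a string were converted to samples, by a different method, in [9]. The lower bounds use moment matching [23, 24, 26], the parity argument of [10, 13], and a streamlined form of the tuple-by-tuple reductions of [18].

Section 2 fixes the sampling framework. Section 3 defines the three types and gives the query algorithm. Section 4 proves the upper and lower bounds on the number of examples, and Section 5 derives the main results. Section 6 compares them with earlier bounds, and Section 7 lists open questions.

## 2 Estimation from Examples

Fix a set $U$ of $N\ge1$ attributes with countably infinite domains, and a set $\Sigma$ of functional dependencies over $U$. A set of tuples is *consistent* if, for every $X\to Y$ in $\Sigma$, any two of its tuples that agree on $X$ also agree on $Y$. A *relation* $T$ is a set of $n$ tuples. Let $P$ be a probability distribution with support $T$.

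**[Definition 1]** ([1, 2]) For $C\subseteq T$, let $\alpha(C)$ be the maximum of $P(S)$ over consistent $S\subseteq C$. The *error* of $\Sigma$ is $\mathrm{err}=1-\alpha(T)$.

An algorithm knows $\Sigma$ and $n$, and receives $m$ examples. In the *uniform model*, $P$ is uniform and the examples form a uniformly random $m$-element subset of $T$. In the *distribution-free model*, $P$ is unknown and the examples are independent draws from $P$.

Independent uniform draws can be produced from a randomly ordered random subset. After $d$ distinct tuples have been used, we repeat a random one of them with probability $d/n$, and otherwise take the next tuple. It therefore suffices to prove upper bounds in the distribution-free model and lower bounds in the uniform model.

**[Definition 2]** The *sample complexity* $m_\Sigma(n,\varepsilon)$ is the least $m$ for which some algorithm, on every input, outputs a number within $\varepsilon$ of $\mathrm{err}$ with probability at least $2/3$. For $0<a<b<1$, an *$(a,b)$-test* accepts when $\mathrm{err}\le a$ and rejects when $\mathrm{err}\ge b$, each with probability at least $2/3$.

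An estimator with $\varepsilon<(b-a)/2$ gives an $(a,b)$-test. To rule out a test, it suffices to construct two random relations that have errors at most $a$ and at least $b$ with probability $1-o(1)$, and whose examples are within total variation distance $1/4$.

All asymptotic statements are for $n\to\infty$ with the other parameters fixed. They are uniform in $T$ and $P$.

## 3 An Algorithm to Estimate the Error

### 3.1 Three Types of Dependency Sets

For $X\subseteq U$, the *closure* $X^+$ is the set of attributes $A$ such that $\Sigma$ implies $X\to A$. The set $X$ is *closed* if $X^+=X$. Two tuples *conflict* if the set of attributes on which they agree is not closed. A set of tuples is consistent exactly when no two of them conflict.

**[Definition 3]** Let $\mathcal M(Z)$ be the family of minimal non-closed supersets of $Z$. The set $Z$ is *reducible* if one of the following holds:

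- $\mathcal M(Z)$ is empty;
- $\mathcal M(Z)=\{X_1,X_2\}$, where $X_1=X_2$ is allowed, $X_1^+=X_2^+$, and this common closure is reducible.

The recursion ends because $X_1^+\supsetneq Z$. We say that $\Sigma$ has

- *type I* if every superset of $\emptyset^+$ is closed;
- *type II* if $\emptyset$ is reducible and $\Sigma$ does not have type I;
- *type III* if $\emptyset$ is not reducible.

A set of type I only requires certain columns to be constant, and $\emptyset$ is reducible for it.

**[Example 1]** Every single nontrivial dependency with a nonempty left side has type II. So does $\{A\to B,\ B\to A,\ AC\to D\}$, for which the recursion visits $\emptyset$, $AB$ and $ABCD$. The sets $\{A\to B,\ B\to C\}$ and $\{AB\to C,\ AC\to B,\ BC\to A\}$ have type III.

Reducibility restates the test OSRSucceeds of [18]. If that test has removed the attributes $Z$, then $\mathcal M(Z)$ consists of the unions of $Z$ with the minimal left sides of the remaining nontrivial dependencies. Its three simplifications lead from $Z$ to $X_1^+$ when there are at most two such sets and they have a common closure. For any other nonempty $\mathcal M(Z)$ they get stuck. Hence, by [18, Theorem 3.4], finding an optimal repair takes polynomial time for types I and II and is APX-complete for type III. Our proofs do not use this fact.

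### 3.2 Fractional Repairs

The *$X$-cell* of $t\in T$ is $T_X(t)=\{s\in T: s[X]=t[X]\}$. A cell is always considered together with its set $X$. If a function $v$ is constant on a cell $C$, we write $v(C)$ for its value. We write $E$ for expectation under $P$.

**[Definition 4]** Let $\mathcal K$ be the set of families $v=(v_X)_{X\subseteq U}$ in which $v_X:T\to[0,1]$ is constant on $X$-cells. A *fractional repair* is a $v\in\mathcal K$ such that, for all $X\subsetneq Y$:

- (a) $v_Y\le v_X$;
- (b) if $Y\subseteq X^+$, then $\sum_D v_Y(D)\le v_X(C)$ for every $X$-cell $C$, where $D$ ranges over the $Y$-cells in $C$.

The *fractional error* is $\lambda=1-\max E[v_U]$, the maximum being over fractional repairs.

**[Lemma 1]** Always $\lambda\le\mathrm{err}$. For types I and II, $\lambda=\mathrm{err}$.

(Proof) Given a consistent $S$, put $v_X(C)=1$ if $C$ meets $S$, and $0$ otherwise. This is a fractional repair with $E[v_U]=P(S)$, which proves the first claim.

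Now let $v$ be any fractional repair. We show by induction along Definition 3 that, for every reducible $Z$ and every $Z$-cell $C$,
$$\sum_{t\in C}P(t)v_U(t)\le v_Z(C)\,\alpha(C).\tag{1}$$
The case $Z=\emptyset$ gives the second claim.

If $v_Z(C)=0$, then (1) follows from (a). If $\mathcal M(Z)$ is empty, then $C$ is consistent, and (1) again follows from (a).

Otherwise put $Y=X_1^+=X_2^+$. Form a bipartite multigraph with a left vertex for each $X_1$-cell in $C$ and a right vertex for each $X_2$-cell in $C$. Each $Y$-cell $D\subseteq C$ is an edge of weight $\alpha(D)$, joining the two cells that contain it.

Tuples from different edges of a matching agree on $Z$, but on neither $X_1$ nor $X_2$, so they do not conflict. Thus every matching has weight at most $\alpha(C)$. By (b) and (a), the numbers $v_Y(D)/v_Z(C)$ form a fractional matching. In a bipartite multigraph this is a convex combination of matchings. Therefore $\sum_Dv_Y(D)\alpha(D)\le v_Z(C)\alpha(C)$. Applying (1) to each $D$ completes the induction. □

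**[Lemma 2]** If $\Sigma$ consists of $k\ge1$ dependencies, then $\mathrm{err}\le(2-2^{1-k})\lambda$.

(Proof) Lemma 1 covers $k=1$. Let $k\ge2$, $c=2-2^{1-k}$ and $\theta_0=1-1/c\in[1/3,1/2)$. Let $X_1,\dots,X_k$ be the left sides, and let $v$ be an optimal fractional repair.

Choose $\theta$ uniformly in $[\theta_0,1/2]$, and call $t$ *eligible* if $v_U(t)>\theta$. By (a) and (b), each $X_i$-cell contains at most two $X_i^+$-cells with eligible tuples. Choose one of these uniformly, independently for each $i$ and each $X_i$-cell that has any. Keep an eligible tuple if all $k$ of its cells were chosen. The kept set is consistent.

Put $z=v_U(t)$. If $z>\theta$, then $t$ is kept with probability at least $2^{-k}$. If $z>1-\theta$, then $t$ has no eligible competitor and is surely kept. Averaging over $\theta$, the probability of keeping $t$ is at least the piecewise linear function of $z$ through
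$$(0,0),\quad(\theta_0,0),\quad(1/2,2^{-k}),\quad(1-\theta_0,1),\quad(1,1).$$
The line $1-c(1-z)$ passes through the second, third and fifth points and lies below the other two. Hence the expected mass removed is at most $cE[1-v_U]=c\lambda$. □

### 3.3 An Algorithm

**[Definition 5]** A *$q$-query algorithm* obtains tuples $t_1,\dots,t_q$. The tuple $t_j$ is a fresh draw from $P$ conditioned on a cell $C_j$. Here $C_1$ is the $\emptyset$-cell $T$. For $j>1$, $C_j=T_X(t_i)$, where $X\subseteq U$ and $i<j$ are functions of $t_1,\dots,t_{j-1}$. The output is a number $f(t_1,\dots,t_q)\in[0,1]$.

**[Lemma 3]** For every $\Sigma$ and $\varepsilon\in(0,1)$ there is a $q$-query algorithm, with $q$ independent of $T$ and $P$, whose expected output is within $\varepsilon$ of $\lambda$.

(Proof) We replace the linear program by a smooth problem, solve it by a bounded number of gradient steps, and evaluate these steps by queries.

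*The smooth problem.* Let $E_X$ denote conditional expectation on $X$-cells. For $X\subsetneq Y$ put $\rho_{XY}(t)=P(T_Y(t))/P(T_X(t))$. The left side of (b) equals $E_X[v_Y/\rho_{XY}]$.

Let $L_1v,\dots,L_Jv$ list the following linear expressions:
$$v_Y-v_X\quad(X\subsetneq Y),\qquad E_X\Big[\frac{v_Y}{\max(\rho_{XY},\gamma)}\Big]-v_X\quad(X\subsetneq Y\subseteq X^+).\tag{2}$$
Their number $J$ depends only on $U$ and $\Sigma$, and we take $\gamma=\varepsilon/(9J)$.

Let $\mathrm{clip}$ be truncation to $[0,1]$, and let $x_+=\max(x,0)$. The function $\psi(x)=\int_0^x\mathrm{clip}(y/\gamma)\,dy$ is convex, vanishes for $x\le0$, and satisfies $\psi(x)\ge x_+-\gamma$. Define the concave function
$$\Phi(v)=E[v_U]-2\sum_{j=1}^JE[\psi(L_jv)].$$
We claim that
$$1-\lambda\le\max_{\mathcal K}\Phi\le1-\lambda+3J\gamma.\tag{3}$$
The first inequality holds because every fractional repair has $L_jv\le0$ for all $j$.

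For the second, take any $v\in\mathcal K$. Let $b_{XY}$ be the positive part of the second expression in (2), and put
$$e_{XY}=(v_Y-v_X)_++b_{XY}+v_Y\mathbf 1[\rho_{XY}<\gamma].$$
The last two terms are omitted when $Y\not\subseteq X^+$. The expectation of the last term is at most $\gamma E[v_Y/\max(\rho_{XY},\gamma)]\le\gamma(1+E[b_{XY}])$. Consequently
$$\sum_{X\subsetneq Y}E[e_{XY}]\le2\sum_jE[(L_jv)_+]+J\gamma\le2\sum_jE[\psi(L_jv)]+3J\gamma.\tag{4}$$

Set $d_Y=\sum_{X'\subsetneq Y'\subseteq Y}e_{X'Y'}$ and $v'_Y=(v_Y-d_Y)_+$. These functions are constant on $Y$-cells. For $X\subsetneq Y$ we have $d_Y\ge d_X+e_{XY}$, so $v'$ satisfies (a).

To check (b), fix an $X$-cell $C$ and put $d=d_X(C)+b_{XY}(C)$. The function $v'_Y$ vanishes where $\rho_{XY}<\gamma$. Summing over the other $Y$-cells $D\subseteq C$ gives
$$\sum_Dv'_Y(D)\le\sum_D(v_Y(D)-d)_+\le\Big(\sum_Dv_Y(D)-d\Big)_+\le(v_X(C)-d_X(C))_+=v'_X(C).$$
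Thus $v'$ is a fractional repair. By (4), $E[v'_U]\ge E[v_U]-E[d_U]\ge\Phi(v)-3J\gamma$. This proves (3).

*The gradient steps.* Give the space of all families of real functions on $T$ the inner product $\sum_XE[v_Xv'_X]$. The diameter of $\mathcal K$ is at most $2^{N/2}$. Projection onto $\mathcal K$ replaces $v_X$ by $\mathrm{clip}(E_Xv_X)$. Moreover
$$\nabla\Phi(v)=\mathbf 1_U-2\sum_jL_j^*\,\mathrm{clip}(L_jv/\gamma),$$
where $\mathbf 1_U$ is $1$ in component $U$ and $0$ elsewhere. The family $L_j^*g$ has $-g$ in component $X$. In component $Y$ it has $g$ or $E_Xg/\max(\rho_{XY},\gamma)$, according to the kind of expression in (2). Its other components vanish. Hence $\|\nabla\Phi\|\le G=2^{N/2}(1+2J/\gamma)$.

Put $R=\lceil2^NG^2/\gamma^2\rceil$ and $s=2^{N/2}/(G\sqrt R)$, and consider Algorithm A1:

> **begin**
> $v^1:=0$;
> **for** $i=1,\dots,R-1$ and all $X\subseteq U$ **do** $v_X^{i+1}:=\mathrm{clip}\big(E_X[v^i_X+s\,\nabla\Phi(v^i)_X]\big)$;
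> **return** $1-\Phi\big((v^1+\dots+v^R)/R\big)$
> **end**

Projected gradient ascent with this step size, averaged over $R$ steps, comes within (diameter bound)$\cdot G/\sqrt R\le\gamma$ of the maximum of a concave function [4, Theorem 3.2]. By (3), A1 returns a value within $\varepsilon/3$ of $\lambda$.

*Evaluation by queries.* Consider functions $g:T\to\mathbb R$ that are defined for every $(T,P)$ and bounded uniformly. Call $g$ *local* if, for each $\eta>0$, a procedure started at any $t\in T$ finds $g(t)$ within $\eta$ with probability at least $1-\eta$, using a number of queries bounded independently of $T$, $P$ and $t$. Three rules produce local functions.

1. Constants are local. So is $\rho_{XY}$, which is the probability that a draw from $T_X(t)$ agrees with $t$ on $Y$.
2. A fixed continuous function of finitely many local functions is local, by uniform continuity on a compact box.
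3. If $g$ is local, so is $E_Xg$. Draw a sufficiently large constant number $h$ of tuples from $T_X(t)$. Evaluate $g$ at each with parameter $\eta/(2h)$, and average.

A1 consists of a bounded number of these operations, with $E=E_\emptyset$. Its result is therefore local. Evaluate it from $t_1$ with $\eta=\varepsilon/3$ and clip the answer to $[0,1]$. The expected output is within $\varepsilon$ of $\lambda$. □

## 4 The Number of Examples for Estimating the Error

### 4.1 Preliminaries

We shall answer a query with an example that falls in the queried cell. If the cell contains $K$ examples, the answer receives weight $1-u(K)$. This weight must vanish when $K=0$. Its mean must be close to 1 even when $K=0$ is very likely. Below, $\mathbb E$ denotes expectation over the examples.

**[Lemma 4]** Let $p>0$, let $r$ be a positive even integer, and put $W=2e^{9r^2/p}$. There is a sequence $u$ with $u(0)=1$ and $|u(i)|\le W/(2i+2)$ such that, for a Poisson variable $K$ of mean $x$,
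$$0\le\mathbb Eu(K)\le1\ \text{ for all }x,\qquad\mathbb Eu(K)\le3^{-r}\ \text{ for }x\ge p.$$

(Proof) Define $u$ by
$$\sum_{i\ge0}u(i)\frac{x^i}{i!}=\Big(\frac{\sin y}{y}\Big)^r,\qquad y=3\sqrt{x/p}.$$
Then $u(0)=1$ and $\mathbb Eu(K)=e^{-x}(\sin y/y)^r$, which gives the bounds on the mean.

The Taylor coefficients of $(\sin y/y)^r$ are dominated in absolute value by those of $e^{ry}$. With $a=9r^2/p$ we obtain
$$|u(i)|\le\frac{a^i\,i!}{(2i)!}\le\frac{a^i}{(i+1)!}\le\frac{e^a}{i+1}.\qquad\square$$

**[Lemma 5]** Let $t_1,\dots,t_K$ be independent draws from one distribution, with $K$ Poisson of mean $x$. Let $g$ have mean $\bar g$ under this distribution, and let $|g|\le M$. Put $\Gamma=\frac{1-u(K)}K\sum_ig(t_i)$, with $\Gamma=0$ when $K=0$. Then
$$\mathbb E\Gamma=(1-\mathbb Eu(K))\,\bar g,\qquad\operatorname{Var}\Gamma\le\frac{6W^2M^2}{x+1}.$$

(Proof) For every $K$, including $0$, we have $\mathbb E[\Gamma\mid K]=(1-u(K))\bar g$. Since $|1-u|\le W$, we also have $\operatorname{Var}(\Gamma\mid K)\le2W^2M^2/(K+1)$. The variance of the conditional mean is at most $M^2\mathbb E[u(K)^2]\le W^2M^2\,\mathbb E\frac1{K+1}$. Finally, $\mathbb E\frac1{K+1}=(1-e^{-x})/x\le2/(x+1)$. □

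### 4.2 Upper Bound

The next theorem does not involve $\Sigma$.

**[Theorem 1]** Fix $U$, $q$ and $\varepsilon\in(0,1)$. The expected output of any $q$-query algorithm can be estimated within $\varepsilon$, with probability $1-o(1)$, from $O(n/\ln n)$ examples. For uniform $P$ and large $n$, the constant in this bound is $O(q^2\ln^2(2q/\varepsilon))$.

(Proof) *Cells of very small mass.* We first choose a constant $\beta>0$ such that the algorithm queries a cell of mass below $\beta/n$ with probability at most $\varepsilon/4$. For uniform $P$ take $\beta=1$.

In general, suppose each $t$ occurs among the first $j-1$ answers with probability at most $cP(t)$. A queried cell contains an earlier answer, so $\Pr[C_j=C]\le cP(C)$. Each $t$ lies in $2^N$ cells, so $\Pr[t_j=t]\le2^NcP(t)$. By induction, $t$ occurs among all the answers with probability at most $(1+2^N)^qP(t)$. The tuples of mass below $\beta/n$ have total mass at most $\beta$, and a cell of such small mass can be queried only after one of them occurs. Thus $\beta=\varepsilon/(4(1+2^N)^q)$ suffices.

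*The estimator.* Let $r$ be the least positive even integer with $3^{-r}\le\varepsilon/(4q)$. Put
$$p=\frac{36qr^2}{\ln n},\qquad\mu=\frac{pn}\beta,$$
and take $u$ from Lemma 4. Then $W=2n^{1/(4q)}$.

Draw independent batches $S_1,\dots,S_q$ of examples, each of Poisson size with mean $\mu$. With probability $1-o(1)$ they contain at most $2q\mu$ draws, which is the stated number. Repeated draws of a tuple are counted separately. The number $K_j(C)$ of draws of $S_j$ in a cell $C$ is Poisson with mean $\mu_C=\mu P(C)$.

A *path* of length $j$ is a sequence of draws $t_1\in S_1\cap C_1,\dots,t_j\in S_j\cap C_j$. Here $C_i$ is the query made after the answers $t_1,\dots,t_{i-1}$. Its *weight* is
$$\prod_{i\le j}\frac{1-u(K_i(C_i))}{K_i(C_i)}.$$
Algorithm A2 returns the sum $V$, over all paths of length $q$, of the weight times $f(t_1,\dots,t_q)$. This sum depends only on the examples.

*Bias.* Consider the query algorithm modified so that, at a query $C$, it aborts with output $0$ with probability $\mathbb Eu(K_1(C))$. Apply Lemma 5 to $S_q,S_{q-1},\dots,S_1$ in turn. This shows that $\mathbb EV$ is the expected output of the modified algorithm. The abort probability is at most $3^{-r}$ whenever $P(C)\ge\beta/n$. So the bias is at most $\varepsilon/4+q3^{-r}\le\varepsilon/2$.

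*The weight through one draw.* Put $\ell=20\ln n$. Call $S_j$ *regular* if, for every cell $C$,
$$(\mu_C+1)/\ell\le K_j(C)+1\le\ell(\mu_C+1).$$
For large $n$, each inequality fails with probability at most $n^{-2}$. For the right one, use $\Pr[K_j(C)\ge x]\le e^{-x}$ when $x\ge e^2\mu_C$. The left one is trivial if $\mu_C+1\le\ell$, and otherwise follows from $\Pr[K_j(C)\le\mu_C/2]\le e^{-\mu_C/8}$. There are at most $2^Nn$ cells, so all batches are regular with probability $1-o(1)$.

Let $M_j(C)$ be the total absolute weight of the paths of length $j-1$ whose next query is $C$. Extending a path in all possible ways multiplies its absolute weight by at most $W$. Therefore
$$\sum_CM_j(C)\le W^{j-1}.\tag{5}$$

Let $\phi_j$ be the maximum, over all draws, of the total absolute weight of the paths of length $j$ that contain that draw. Put $\phi_0=1/\mu$. For $j>1$, a path whose next query is $C$ contains a draw in $C$. Hence, if $S_1,\dots,S_{j-1}$ are regular,
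$$M_j(C)\le q\ell(\mu_C+1)\phi_{j-1}.\tag{6}$$
This also holds for $j=1$, where $M_1(T)=1$.

Suppose $S_j$ is regular too. A draw of $S_j$ lies in $2^N$ cells, and each of them has $K_j(C)\ge(\mu_C+1)/(2\ell)$. By (6), the paths ending in this draw have total absolute weight at most
$$\sum_{C\text{ containing the draw}}\frac{M_j(C)\,W}{K_j(C)}\le\Lambda\phi_{j-1},\qquad\Lambda=2^{N+1}q\ell^2W.$$
For a draw of an earlier batch the corresponding total is at most $W\phi_{j-1}$. Thus $\phi_j\le\Lambda^j/\mu$ whenever $S_1,\dots,S_j$ are regular.

*Concentration.* Put $V_j=\mathbb E[V\mid S_1,\dots,S_j]$, and fix regular $S_1,\dots,S_{j-1}$. Grouping paths by their $j$th query gives
$$V_j=\sum_{X\subseteq U}\ \sum_{X\text{-cells }C}\Gamma_C,\qquad\Gamma_C=\frac{1-u(K_j(C))}{K_j(C)}\sum_{t\in S_j\cap C}g_C(t),$$
with $\Gamma_C=0$ if $K_j(C)=0$. Here $g_C(t)$ is a sum over the paths of length $j-1$ with next query $C$. Each term is the weight of the path times the expected output of the modified algorithm continued from that path and the answer $t$. So $g_C$ does not depend on $S_j$, and $|g_C|\le M_j(C)$.

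For fixed $X$ the cells are disjoint, so the $\Gamma_C$ are independent. By Lemma 5, (6) and (5), their sum has variance at most
$$6W^2\sum_C\frac{M_j(C)^2}{\mu_C+1}\le\frac{6q\ell\,W^{j+1}\Lambda^{j-1}}\mu\le n^{-1/2+o(1)}.$$
The last step uses $W^{2q}=4^q\sqrt n$.

Apply Chebyshev's inequality for each of the $q2^N$ pairs $(j,X)$. With probability $1-o(1)$ we get $|V_j-V_{j-1}|\le\varepsilon/(2q)$ for all $j$, and then $|V-\mathbb EV|\le\varepsilon/2$. □

### 4.3 Lower Bounds

The first lower bound embeds the distinct elements problem and uses the moment matching method of [23, 24, 26]. We include a proof because we need all thresholds and sampling without replacement.

**[Theorem 2]** If $\Sigma$ does not have type I, then for all $0<a<b<1$ an $(a,b)$-test needs $\Omega(n/\ln n)$ examples.

(Proof) Put $Z=\emptyset^+$, and take a non-closed $X\supsetneq Z$. Note that $X\ne U$. Divide $n$ tuples into groups. Give each tuple the value $0$ on $Z$, the name of its group on $X\setminus Z$, and a serial number on $U\setminus X$. The serial numbers are a uniformly random permutation of $1,\dots,n$. Two tuples conflict exactly when they are in the same group. Hence $\mathrm{err}=1-(\text{number of nonempty groups})/n$.

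*Two distributions of group sizes.* Fix an integer $d$ with $3/d<\min(a,1-b)$, and put $L=\lceil2\log_2n\rceil$. Let $s_i=14d^2i^2$ and
$$R(x)=\prod_{i=1}^L(1-x/s_i),\qquad Q(x)=(x-1)(x-d)R(x).$$
At each of the $L+2$ roots $s$ of $Q$, put $\tau(s)=(1-d)/Q'(s)$. Lagrange interpolation gives
$$\sum_s\tau(s)g(s)=0\quad\text{for every polynomial }g\text{ of degree at most }L.\tag{7}$$
We have $\tau(1)=1/R(1)\ge1$ and $\tau(d)<0$. Also
$$s_i|R'(s_i)|=\prod_{j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(L-i)!\,(L+i)!}{2\,(L!)^2}\ge\frac12.$$
So $|\tau(s_i)|\le8d/s_i$ and $\sum_i|\tau(s_i)|\le1/d$.

By (7), the positive and negative parts of $\tau$ have equal mass, which is at least 1. Normalize them to probability distributions $\tau_+$ and $\tau_-$. Then $\tau_+(1)\ge1-1/d$, while $\tau_-$ is supported on sizes at least $d$.

*Two random relations.* For either sign, give groups $1,\dots,n$ independent sizes. The size is $s$ with probability $(1-1/d)\tau_\pm(s)/s$, and $0$ otherwise. Put the remaining $M$ tuples in group $0$. Then $M$ has mean $n/d$ and variance at most $n\sum_ss\tau_\pm(s)\le9dLn$. We may therefore disregard the event $M<n/(2d)$, which has probability $o(1)$.

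Under $\tau_+$ there are at least $(1-3/d)n$ singleton groups with probability $1-o(1)$, and then $\mathrm{err}\le a$. Under $\tau_-$ there are at most $n/d+1$ nonempty groups, so $\mathrm{err}\ge b$ for large $n$.

*The examples.* Reveal each tuple independently with probability $p=c/L$, where $c\le1/(56ed^2)$ is a small positive constant. Since serial numbers are random, it suffices to compare the numbers of revealed tuples in the groups.

For one of the groups $1,\dots,n$, the two generating functions of this number differ by
$$\Big(1-\frac1d\Big)\sum_{j\ge1}p^j(z-1)^j\sum_s\big(\tau_+(s)-\tau_-(s)\big)\frac1s\binom sj.$$
The terms with $j\le L$ vanish by (7). For $j>L$ we have $\binom sj\le(14ed^2L)^j$. The absolute values of the coefficients in $z$ therefore sum to at most $2\sum_{j>L}(28ed^2Lp)^j\le2^{1-L}$. These $n$ groups together contribute at most $n2^{-L}\le1/n$ to the total variation distance.

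Group $0$ shows $\mathrm{Bin}(M,p)$ tuples. By unimodality, the distance between $\mathrm{Bin}(M,p)$ and $\mathrm{Bin}(M+1,p)$ is $p$ times the largest point probability of $\mathrm{Bin}(M,p)$. This is $O(\sqrt{p/M})$. Replacing the count of group $0$ by an independent $\mathrm{Bin}(\lfloor n/d\rfloor,p)$ thus changes either joint distribution by at most
$$O\big(\sqrt{dLn}\cdot\sqrt{pd/n}\big)+o(1)=O(d\sqrt c)+o(1).$$

For small $c$ the total distance is below $1/5$. With probability $1-o(1)$ at least $pn/2$ tuples are revealed. A random $m$-element subset of them, for $m\le pn/2$, is a sample in the uniform model. So no test with that many examples exists. □

For type III we embed a graph problem. The *conflict graph* of a relation joins the pairs of conflicting tuples. Under the uniform distribution, $n\cdot\mathrm{err}$ is the size of its minimum vertex cover.

**[Lemma 6]** Let $\Sigma$ have type III. There is $\kappa\in\{1,2\}$ with the following property. Every simple graph $G$ with a proper 3-edge-colouring yields a relation whose conflict graph is $G$ with each edge subdivided by $2\kappa$ new vertices. The tuple of a vertex depends only on its name. The tuples on an edge depend only on its name, colour and ordered ends.

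(Proof) Following Definition 3 from $\emptyset$, we reach a set $Z$ for which $\mathcal M(Z)$ has two members with different closures, or at least three members. A proper subset of a member of $\mathcal M(Z)$ is closed if it contains $Z$. We take all vertex names, all edge names and the symbol $0$ to be distinct.

*Case 1: $X_1,X_2\in\mathcal M(Z)$ have different closures.* By symmetry assume $X_1\not\subseteq X_2^+$. Take $\kappa=1$ and create the following tuples.

- For each vertex $x$, the tuple $t_x$ has $0$ on $X_1\cap X_2$ and $x$ on $X_2\setminus X_1$.
- For each edge $e$ and each end $x$ of it, the tuple $t_{x,e}$ has $0$ on $X_1\cap X_2^+$, $e$ on $X_1\setminus X_2^+$, and $x$ on $X_2^+\setminus X_1$.

Every other entry is a symbol private to its tuple. For $x\ne y$ and $e\ne f$, the sets of agreement are as follows.

| Pair | Agree exactly on | Closed |
|---|---|---|
| $t_x,\ t_{x,e}$ | $X_2$ | no |
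| $t_{x,e},\ t_{y,e}$ | $X_1$ | no |
| $t_{x,e},\ t_{x,f}$ | $X_2^+$ | yes |
| $t_{x,e},\ t_{y,f}$ | $X_1\cap X_2^+$ | yes |
| $t_x,\ t_y$ or $t_x,\ t_{y,e}$ | $X_1\cap X_2$ | yes |

None of these sets is $U$, so the tuples are distinct. The edge $e=xy$ becomes the path $t_x,t_{x,e},t_{y,e},t_y$.

*Case 2: $X_1,X_2,X_3\in\mathcal M(Z)$ are distinct.* Turn a triple $(a_1,a_2,a_3)$ into a tuple by giving attribute $A$ the value $(a_i)_{i:A\notin X_i}$. If two triples differ exactly in a nonempty set $I$ of coordinates, their tuples agree exactly on $\bigcap_{i\in I}X_i$. So the tuples are distinct, and they conflict if and only if $|I|=1$.

Take $\kappa=2$. Represent a vertex $x$ by $(x,x,x)$. Represent an edge $e=xy$ of colour 1 by the interior of the path
$$(x,x,x),\ (e,x,x),\ (e,e,x),\ (e,e,y),\ (e,y,y),\ (y,y,y).$$
For colour $i$, shift the coordinates cyclically so that coordinate $i$ holds $e$ in all four interior triples.

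Nonconsecutive triples of a path differ in at least two coordinates. Interior triples of edges of different colours $i,j$ differ in coordinates $i$ and $j$. Distinct edges of one colour share no symbol. A vertex triple shares no symbol with another vertex triple or with an edge not incident to it. Hence there are no other conflicts. □

**[Theorem 3]** If $\Sigma$ has type III, then $m_\Sigma(n,1/4000)>n/128$ for all large $n$.

(Proof) Erdős and Sachs [8] proved that for every $g\ge3$ there is a cubic graph of girth at least $g$ with $O(2^g)$ vertices. Take $g=\lceil\frac12\log_2n\rceil$. Let $H$ be a disjoint union of copies of such a graph, with $h$ vertices in all, where
$$n-O(\sqrt n)\le(6+18\kappa)h\le n.$$
Orient its edges arbitrarily. All bits below are added modulo 2.

*The relations.* For $\sigma\in\{0,1\}^{E(H)}$ we build a graph $G_\sigma$. A vertex $x$ of $H$ with incident edges $e,e',e''$ becomes the hexagon
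$$(x,e,0),\ (x,e,1),\ (x,e',0),\ (x,e',1),\ (x,e'',0),\ (x,e'',1),$$
whose edges have colours 1 and 2 alternately. For each edge $e=xy$ and bit $i$, an edge named $(e,i)$ of colour 3 joins $(x,e,i)$ to $(y,e,i+\sigma_e+1)$.

The graph $G_\sigma$ has $6h$ vertices and $9h$ edges. Apply Lemma 6, and add $O(\sqrt n)$ fixed new tuples to obtain a relation $T_\sigma$ of size $n$. Subdividing an edge twice increases the vertex cover number $\mathrm{vc}$ by exactly one [22]. Thus
$$n\cdot\mathrm{err}=\mathrm{vc}(G_\sigma)+9\kappa h+O(\sqrt n).\tag{8}$$

*The gap.* In the first distribution, choose uniform bits $\xi_x$ and put $\sigma_{xy}=\xi_x+\xi_y$. The $3h$ vertices $(x,e,\xi_x)$ are independent, so $\mathrm{vc}(G_\sigma)\le3h$.

In the second distribution, $\sigma$ is uniform. Suppose $G_\sigma$ has an independent set of size at least $3h-h/40$. In all but $h/40$ hexagons it has three vertices, and these share their last coordinate, which we call $\xi_x$. Independence forces $\sigma_{xy}=\xi_x+\xi_y$ between two such hexagons. Extend $\xi$ arbitrarily to the other vertices. The equation then fails on at most $1/20$ of the $3h/2$ edges of $H$.

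The binary entropy of $1/20$ is below $0.29$. So at most $2^h\cdot2^{0.29\cdot3h/2}=o(2^{3h/2})$ vectors $\sigma$ have this form. Hence $\mathrm{vc}(G_\sigma)>3h+h/40$ with probability $1-o(1)$. By (8), the errors under the two distributions are separated by $1/1680-o(1)$, which exceeds $2/4000$.

*The examples.* Index the tuples of $T_\sigma$ by names and positions on edges, independently of $\sigma$. Each tuple depends on at most one bit of $\sigma$, and each bit affects at most 8 tuples. Choose $m\le n/128$ random indices. Call $e\in E(H)$ *seen* if a tuple affected by $\sigma_e$ is chosen.

Any $j$ given edges are all seen with probability at most $(8m/n)^j\le16^{-j}$. The graph $H$ has at most $h2^j$ cycles of length $j$. So the seen edges contain a cycle with probability at most $\sum_{j\ge g}h8^{-j}=o(1)$.

On a forest, the bits $\sigma_e$ are independent and uniform under both distributions. The two distributions of examples are therefore at distance $o(1)$. □

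## 5 Classifying and Inferring Approximate Dependencies

We can now state the main result. Everything in this section holds in both sampling models.

**[Theorem 4]** Let $\Sigma$ be any set of functional dependencies.

1. For type I, $m_\Sigma(n,\varepsilon)\le\lceil3/\varepsilon^2\rceil$.
2. For type II, $m_\Sigma(n,\varepsilon)=\Theta(n/\ln n)$ for every fixed $0<\varepsilon<1/2$.
3. For type III, $m_\Sigma(n,\varepsilon)=\Theta(n)$ for every fixed $0<\varepsilon\le1/4000$.

(Proof) For type I, a set is consistent exactly when it lies in one $\emptyset^+$-cell. So $\mathrm{err}=1-\max_CP(C)$ over these cells. The empirical distribution $\hat P$ of $m$ independent draws satisfies $\mathbb E\sum_C(\hat P(C)-P(C))^2\le1/m$. Markov's inequality gives part 1.

For type II, $\mathrm{err}=\lambda$ by Lemma 1. Lemma 3 and Theorem 1, each with accuracy $\varepsilon/2$, give the upper bound. Theorem 2, with $b-a>2\varepsilon$, gives the lower bound.

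For type III, the lower bound is Theorem 3. For the upper bound, $O(n/\varepsilon^2)$ independent draws bring $\hat P$ within total variation distance $\varepsilon$ of $P$ with probability at least $2/3$. The errors under $\hat P$ and $P$ then differ by at most $\varepsilon$. In the uniform model one can simply read all $n$ tuples. □

For type III a sublinear sample still gives an approximation. The next theorem finds the best factor in terms of the number of dependencies. Let $\Sigma_k=\{A_1\to B_1,\dots,A_k\to B_k\}$, over these $2k$ attributes and one more attribute for serial numbers.

**[Theorem 5]** Let $k\ge2$ and $0<a<b<1$.

1. If $b>(2-2^{1-k})a$, every set of $k$ dependencies has an $(a,b)$-test with $O(n/\ln n)$ examples.
2. If $b<(2-2^{1-k})a$ and $a\le1/2$, every $(a,b)$-test for $\Sigma_k$ needs $\Omega(n)$ examples.

(Proof) By Lemmas 1 and 2, $\mathrm{err}\le a$ implies $\lambda\le a$, while $\mathrm{err}\ge b$ implies $\lambda\ge b/(2-2^{1-k})$. Lemma 3 and Theorem 1 estimate $\lambda$ to any fixed accuracy. This proves part 1.

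For part 2, fix $\eta>0$ with $2a(1-2^{-k}-\eta)>b$. Put $n'=\lfloor2an\rfloor$ and $h=\lceil\eta^2n'/k\rceil$. All tuples have distinct serial numbers. Of the $n$ tuples, $n-n'$ have private values and conflict with nothing. In the other $n'$ *active* tuples, the entries $t[A_i]$ are independent and uniform in $\{1,\dots,h\}$. The *incidence graph* joins each active tuple $t$ to the $k$ nodes $(i,t[A_i])$.

In the first distribution, give every vertex of this graph an independent uniform bit $\xi$, and put $t[B_i]=\xi(t)+\xi(i,t[A_i])$ modulo 2. The active tuples with a given value of $\xi(t)$ are consistent. Hence $\mathrm{err}\le n'/(2n)\le a$.

In the second distribution, the $t[B_i]$ are independent uniform bits. A consistent set of active tuples agrees with some assignment of bits to the $kh$ nodes. For a fixed assignment, each tuple agrees with it independently with probability $2^{-k}$. By Hoeffding's inequality, some assignment agrees with more than $(2^{-k}+\eta)n'$ tuples with probability at most $2^{kh}e^{-2\eta^2n'}=o(1)$. Hence $\mathrm{err}\ge b$ with probability $1-o(1)$.

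Take $m\le h/(4k)$ examples. A cycle through $j$ of them in the incidence graph requires $j$ equalities between disjoint pairs of entries. So the expected number of cycles is at most $\sum_{j\ge2}(mk/h)^j\le1/12$. When there is no cycle, the observed bits are independent and uniform under both distributions. The total variation distance is thus at most $1/12$. □

We return to the robust inference asked for in [1].

**[Corollary 1]** Fix $N\ge2$ and $0<a<b<1$. Consider the task of listing, with probability at least $2/3$, every dependency of error at most $a$ and no dependency of error at least $b$. For this task $\Theta(n/\ln n)$ examples are necessary and sufficient. Moreover, one sample of size $O(n/\ln n)$ gives the joint errors of all sets of types I and II simultaneously, to any fixed accuracy.

(Proof) There are finitely many sets of dependencies over $U$. Theorem 1 fails with probability $o(1)$ for each, so one sample estimates all their fractional errors. Lemma 1 applies to all sets of types I and II, including every single dependency. The lower bound is Theorem 2 for $\{A\to B\}$. □

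## 6 Comparison with Earlier Bounds

Table 1 places the results beside those of [1] and [18], in the uniform model.

**Table 1: Complexity for a fixed set of dependencies**

| Task | Type I | Type II | Type III |
|---|---|---|---|
| Error $0$ versus error at least $\varepsilon$ | $O(1)$ | $O(\sqrt n)$ [1] | $O(\sqrt n)$ [1] |
| $(a,b)$-test with $b\ge2a$ | $O(1)$ | $\Theta(n/\ln n)$ | $\Theta(n/\ln n)$ |
| Estimation within a small $\varepsilon$ | $O(1)$ | $\Theta(n/\ln n)$ | $\Theta(n)$ |
| Optimal repair from all of $T$ [18] | polynomial time | polynomial time | APX-complete |

The first two rows show the price of robustness. Once a test must accept a fixed positive error, however small, the number of examples rises from $O(\sqrt n)$ to $\Omega(n/\ln n)$.

The last two rows have the same boundary, but neither follows from the other. A polynomial-time algorithm may read every tuple, and Theorem 3 holds for estimators with unlimited running time.

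For $A\to B$ in a relation with only these two attributes, the error is one minus the number of distinct $A$-values divided by $n$. Here Theorem 4 recovers the known order $n/\ln n$ [24, 26]. For $\{A\to B,\ B\to A\}$ on two attributes, the problem is bipartite matching. Kapralov et al. [14] approximate the matching size within a constant factor from $n$ edge samples, and show that $n^{1-o(1)}$ are necessary. Their guarantee is multiplicative and ours is additive, so the two are not directly comparable. Type II also includes nested matching problems, in which each edge weight is itself the optimum of another matching problem. Theorem 4 shows that the order $n/\ln n$ is the same at every fixed depth of nesting.

## 7 Conclusion

The sample complexity of estimating the error has been determined, up to constant factors, for every fixed set of functional dependencies and every sufficiently small fixed accuracy. The sets that can be measured from a vanishing fraction of the data are exactly those on the polynomial-time side of the repair dichotomy.

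The results are asymptotic in $n$. The number of queries in Lemma 3 grows very quickly with $1/\varepsilon$ and $N$, and we do not claim that the resulting estimator is practical. The correct dependence on these two parameters is open. Theorem 5 gives the best factor for the worst set of $k$ dependencies, but the best factor for an individual set such as $\{A\to B,\ B\to C\}$ is also open. Finally, Theorem 1 applies to any quantity that a constant number of conditional queries can estimate, and so may be useful for other constraints and other measures of inconsistency.
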